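# No-gap optimality conditions for objectives with nested Euclidean norms, with a polynomial test under bounded degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank and Walther gave first and second order optimality conditions, checkable in polynomial time, for compositions of smooth functions and absolute values. Their main theorem needs the linear independence kink qualification (LIKQ), its sufficient part needs strict normal growth, and the Euclidean norm was left open. We treat arbitrary nestings of $C^2$ functions and Euclidean norms with neither assumption. Our necessary and sufficient conditions differ only in the strictness of one inequality, and the sufficient one is equivalent to quadratic growth.

Let $k$ be the rank defect of the active Jacobian and $p$ the largest number of kinks that one critical direction leaves. For rational derivative data of length $N$ we decide both conditions in time $\chi(k,p)N^{O((k+1)(p+1))}$, with $\chi$ computable. If only absolute values are active, time $3^pN^{O(k+1)}$ suffices. Under the exponential time hypothesis the first exponent cannot be made sublinear in either parameter. After almost every affine perturbation of a smooth family with $q$ parameters, $k,p\le q$ at all first order minimal points.

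**Keywords:** abs-normal form, Euclidean norm, second order optimality, quadratic growth, kink defect, parameterized complexity

## 1 Introduction and assumptions

Two test functions will accompany the theory. With $\|\cdot\|$ the Euclidean norm, $n\ge2$, $R=4^{n-1}$ and $\varepsilon>0$, let

$$\varphi_1(x)=\tfrac14(x_1-1)^2+\big\|(x_{i+1}-2x_i^2+1)_{i<n}\big\|-\varepsilon\,|x_n-1-R(x_1-1)|,\quad x\in\mathbb R^n,\tag{1}$$

$$\varphi_2(x)=\big|\,\|x\|-x_1-x_1^2\,\big|+\big\|(x_1,\|x\|-x_1)\big\|-\|x\|,\quad x\in\mathbb R^2.\tag{2}$$

The first modifies Nesterov's Chebyshev–Rosenbrock function [11]. At $(1,\dots,1)$ its kinks have dependent gradients, and one kink is concave. We will find the value of $\varepsilon$ beyond which this point ceases to be a minimizer.

The second has the directional derivative $\varphi_2'(0;d)=\|(d_1,\|d\|-d_1)\|-d_1$, which is positive except on the ray through $(1,0)$. Along any curve $(t,0)+O(t^2)$, $t>0$, we have $\|x\|-x_1=O(t^3)$ and hence $\varphi_2=t^2+O(t^3)$. So $\varphi_2$ is initially positive on every regular $C^2$ curve leaving the origin. Nevertheless
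$$\varphi_2\big(t,\sqrt{2t^3+t^4}\,\big)=-t^2+O(t^3).$$
With nested norms, lines and parabolas can therefore miss descent of second order.

Griewank and Walther [8] considered compositions of smooth functions and absolute values, which they call Level-1 objectives. Their main result, Proposition 4, assumes LIKQ. It shows that tangential stationarity, normal growth and semidefiniteness of a projected Hessian are necessary for minimality, and that they become sufficient when the last two hold strictly. They name Level-2 objectives, which also involve the Euclidean norm, as an open challenge.

Hegerhorst-Schultchen and Steinbach [13] added constraints, still under LIKQ. First order conditions under weaker qualifications appear in [9, 12], and [9] characterizes sharp minimizers without any. For general functions, quadratic growth is characterized by the second subderivative [16, Theorem 13.24], and the difficulty lies in computing it. Chain rules are known for suitable convex outer functions [14]. For disjunctive and other nonconvex constraints, Gfrerer [7] and Benko et al. [4] give necessary conditions and sufficient conditions, which in general do not coincide.

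The closest algorithmic work known to us is by Yun, Sra and Jadbabaie [19]. For two-layer ReLU networks with data in general position, their second order test is exponential only in the number of degenerate kinks. Ye [18] studies first order tests for piecewise affine functions with the dimension as parameter.

Our main contribution is an exact second order test for all Level-2 objectives. It runs in polynomial time whenever LIKQ and strict normal growth fail by bounded amounts. The number of variables, the number and dimensions of the norms, and the nesting depth are unrestricted. We know of no earlier bound of this kind that allows dependent kinks, even at Level 1.

Several ingredients are borrowed. The passage to dimension $k+1$ is of Lyapunov–Schmidt type. Deviations larger than parabolic ones were introduced into second order conditions by Penot [15]. The multiplier form on branches follows the pattern of [5, 17]. The final step uses the tractability of few quadratic equations, due to Barvinok [1] and Grigoriev and Pasechnik [10].

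Section 2 introduces the two parameters and settles first order minimality. Section 3 derives the second order conditions and the algorithms when all kinks are active. Section 4 removes this restriction and states the main result, Proposition 5, followed by genericity, lower bounds and the examples. Section 5 summarizes.

### Objectives in block abs-normal form

Number the arguments of the norms in order of evaluation as *switching blocks* $z_i\in\mathbb R^{m_i}$, $i=1,\dots,s$. Put $m=\sum m_i$ and $|z|=(\|z_1\|,\dots,\|z_s\|)$. The objective is given by

$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|),\tag{3}$$

where $F(x,r)$ and $f(x,r)$ are $C^2$ near the point of interest and the block $F_i$ depends only on $x,r_1,\dots,r_{i-1}$. Thus $z(x)$ is computed block by block and is locally Lipschitz. Scalar blocks represent absolute values. If all $m_i=1$, then (3) is the abs-normal form of [8]. The *support* of a block vector is the index set of its nonzero blocks.

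The *growth modulus* at $x$ is

$$\gamma=\liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)}{\|h\|^2/2}.\tag{4}$$

Local minimality implies $\gamma\ge0$. *Quadratic growth* means $\gamma>0$ and implies strict local minimality.

## 2 Kink defect and degeneracy

In this section and the next the problem is *localized*, meaning that $z(x)=0$. At $(x,0)$ let $Z=F_x$, $L=F_r$, $a=\nabla_xf$ and $b=\nabla_rf$. The triangular system

$$\Delta z(d)=Zd+L|\Delta z(d)|,\qquad \psi(d)=a^\top d+b^\top|\Delta z(d)|\tag{5}$$

defines positively homogeneous Lipschitz functions of $d$. The letter $C$ denotes varying constants.

**Lemma 1 (Residuals control errors).** *For small $h,\zeta$ in the first inequality, and all $d,\zeta$ in the second,*
$$\|z(x+h)-\zeta\|\le C\|F(x+h,|\zeta|)-\zeta\|,\qquad \|\Delta z(d)-\zeta\|\le C\|Zd+L|\zeta|-\zeta\|.$$
*Moreover, $z(x+h)=\Delta z(h)+O(\|h\|^2)$ and $\varphi(x+h)=\varphi(x)+\psi(h)+O(\|h\|^2)$.*

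*Proof.* In both systems the error in block $i$ is at most the residual in that block plus a constant times the errors in earlier blocks. Induction gives the inequalities. For the expansions take $\zeta=\Delta z(h)$ and use Taylor's theorem. □

We call $x$ *first order minimal* if $\psi\ge0$. Otherwise $\gamma=-\infty$. A direction $d$ is *critical* if $\psi(d)=0$.

**Definition 1 (Defect and degeneracy).** *The kink defect is $k=m-\operatorname{rank}Z$. The degeneracy $p$ is the largest size of the support of $\Delta z(d)$ over all critical $d$.*

LIKQ is the condition $k=0$. *Tangential stationarity* means that
$$\Lambda=\{\lambda\in\mathbb R^m: a+Z^\top\lambda=0\}$$
is nonempty. If it fails, some $d\in\ker Z$ has $\psi(d)=a^\top d<0$. So assume that it holds, and write the elements of $\Lambda$ as $\lambda=\lambda^0+Y\theta$, where the $k$ columns of $Y$ are a basis of $\ker Z^\top$. Note that $\operatorname{dist}(v,\operatorname{range}Z)\le C\|Y^\top v\|$.

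Let $A=[\lambda^0,Y]^\top$, with column blocks $A_i$, and let $e_0=(1,0,\dots,0)\in\mathbb R^{k+1}$. Let $c_i$ be the $i$-th column of $e_0b^\top+AL$. Since $AZ=-e_0a^\top$, the *reduced map*

$$G(\zeta)\equiv\sum_{i=1}^s\big(\|\zeta_i\|c_i-A_i\zeta_i\big)=(a^\top d+b^\top|\zeta|)\,e_0+A(Zd+L|\zeta|-\zeta)\tag{6}$$

has the second representation for every $d$. We split $G=(G_0,\tilde G)$ with $\tilde G(\zeta)=Y^\top(L|\zeta|-\zeta)$.

A *branch* is a tuple $u$ of unit vectors $u_i\in\mathbb R^{m_i}$. It replaces the definite signature of [8]. For $\zeta_i=\rho_iu_i$ with $\rho\ge0$ we have
$$G(\zeta)=\sum_i\rho_i\,g_i(u_i),\qquad g_i(u_i)\equiv c_i-A_iu_i.$$
Let $\mathcal C(u)$ be the polyhedral cone of these values. With $\mu(\lambda)=b+L^\top\lambda$,

$$(1,\theta^\top)\,g_i(u_i)=\mu_i(\lambda)-u_i^\top\lambda_i.\tag{7}$$

The multipliers of the branch are
$$\Lambda(u)=\{\lambda\in\Lambda:\ \mu_i(\lambda)\ge u_i^\top\lambda_i\text{ for all }i\}.$$

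**Lemma 2 (First order structure).** *Assume tangential stationarity.*

1. *$G(\zeta)=\beta e_0$ if and only if $\zeta=\Delta z(d)$ for some $d$ with $\psi(d)=\beta$.*
2. *The following are equivalent: $x$ is first order minimal; $\Lambda(u)\neq\emptyset$ for all branches $u$; $G(\zeta)\ne-e_0$ for all $\zeta$ with at most $k+1$ nonzero blocks.*
3. *If $x$ is first order minimal and $d$ is critical, some $\lambda\in\Lambda$ satisfies $\lambda_i=\mu_i(\lambda)\Delta z_i(d)/\|\Delta z_i(d)\|$ on the support of $\Delta z(d)$.*

*Proof.* We have $\tilde G(\zeta)=0$ exactly when $\zeta-L|\zeta|\in\operatorname{range}Z$. Thus (6) gives the first assertion.

It follows that $x$ is first order minimal exactly when $-e_0$ lies in no $\mathcal C(u)$. Farkas' lemma with (7), and Carathéodory's theorem for cones, give the second assertion.

For the third, take any $\zeta$ and choose $d'$ with $\|Zd'+L|\zeta|-\zeta\|\le C\|\tilde G(\zeta)\|$. Since $G_0(\Delta z(d'))=\psi(d')\ge0$ and $G$ is Lipschitz, Lemma 1 yields
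$$G_0(\zeta)\ge-C\|\tilde G(\zeta)\|.$$
At $\bar\zeta=\Delta z(d)$ the map $G$ vanishes and is differentiable with respect to the nonzero blocks. This partial derivative $D$ has the blocks $c_i\bar\zeta_i^\top/\|\bar\zeta_i\|-A_i$. If $Dv=-e_0$, then $G(\bar\zeta+tv)=-te_0+o(t)$, contradicting the last inequality. Hence $e_0\notin\operatorname{range}D$, and $(1,\theta^\top)D=0$ for some $\theta$. This is the assertion. □

For $k=0$ the multiplier is unique, and first order minimality becomes the normal growth condition

$$\mu_i(\lambda)\ge\|\lambda_i\|\quad\text{for all }i.\tag{8}$$

In that case $G(\zeta)=\sum_i(\mu_i\|\zeta_i\|-\lambda_i^\top\zeta_i)$. So if (8) holds, $p$ counts its equalities, and $p=0$ is strict normal growth.

## 3 Optimality conditions for the localized problem

### Curvature in the reduced space

With all derivatives taken at $(x,0)$ and $w\in\mathbb R^{n+s}$, put
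$$P(w)=f''[w,w]\,e_0+A\,F''[w,w],\qquad H(\lambda)=\nabla^2(f+\lambda^\top F).$$
Then $(1,\theta^\top)P(w)=w^\top H(\lambda)w$. Second derivatives will enter only through the $k+1$ quadratic forms in $P$. First derivatives enter through the *limit cone*

$$\mathcal K(\bar\zeta)=\Big\{\lim_{j\to\infty}G(\zeta^j)/t_j:\ \zeta^j\to\bar\zeta,\ t_j\searrow0\Big\}\subset\mathbb R^{k+1}.\tag{9}$$

It is invariant under positive scaling, and it is empty unless $G(\bar\zeta)=0$. For a critical $d$ and $w(d)=(d,|\Delta z(d)|)$ define

$$\omega(d)=\inf\{\beta:\ \beta e_0-P(w(d))\in\mathcal K(\Delta z(d))\}.\tag{10}$$

**Proposition 1 (Growth modulus).** *If $x$ is first order minimal, then*
$$\gamma=\min\{\omega(d): d\text{ critical},\ \|d\|=1\},$$
*with $\min\emptyset=\infty$. For a minimizing $d$ the infimum in (10) is attained.*

*Proof.* Fix $d$ and $\beta\in\mathbb R$, and let $\bar\zeta=\Delta z(d)$ and $w=w(d)$. We claim that $\beta e_0-P(w)\in\mathcal K(\bar\zeta)$ if and only if

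$$\frac{\varphi(x+t_jd_j)-\varphi(x)}{t_j^2/2}\to\beta\quad\text{for some }t_j\searrow0,\ d_j\to d.\tag{11}$$

By Taylor's theorem and (6),

$$\big(f(x+h,|\zeta|)-\varphi(x)\big)e_0+A\big(F(x+h,|\zeta|)-\zeta\big)=G(\zeta)+\tfrac12P(h,|\zeta|)+o(\|h\|^2+\|\zeta\|^2).\tag{12}$$

Suppose (11) holds. Then $\zeta^j=z(x+t_jd_j)/t_j\to\bar\zeta$ by Lemma 1. Insert $(h,\zeta)=t_j(d_j,\zeta^j)$ in (12). The second term on the left vanishes, and we obtain

$$2G(\zeta^j)/t_j\to\beta e_0-P(w).\tag{13}$$

Conversely, suppose (13) holds for some $\zeta^j\to\bar\zeta$ and $t_j\searrow0$. Put
$$v^j=\zeta^j-L|\zeta^j|-\tfrac12t_jF''[w,w].$$
Then $v^j\to Zd$, and the last $k$ components of (13) say that $Y^\top v^j=o(t_j)$. With the pseudoinverse $Z^+$, the vectors $d_j=d+Z^+(v^j-Zd)$ therefore satisfy $d_j\to d$ and $Zd_j=v^j+o(t_j)$. Consequently
$$F(x+t_jd_j,t_j|\zeta^j|)-t_j\zeta^j=t_j(Zd_j-v^j)+o(t_j^2)=o(t_j^2).$$
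Lemma 1 gives $\varphi(x+t_jd_j)=f(x+t_jd_j,t_j|\zeta^j|)+o(t_j^2)$. Now (12) and (13) imply (11), and the claim is proved.

The claim shows that $\gamma\le\omega(d)$ for every critical unit vector $d$. By Lemma 1, $\gamma>-\infty$, and $\gamma<\infty$ if such a vector exists. If $\gamma$ is finite, take a sequence realizing (4) whose directions converge to a unit vector $d$. Then $\gamma e_0-P(w(d))\in\mathcal K(\Delta z(d))$, so $d$ is critical and $\omega(d)=\gamma$. Finally, the cone (9) is closed by a diagonal argument, so a finite infimum in (10) is attained. □

### Curvature on branch problems

Call a branch $u$ *compatible* with $d$ if $\Delta z_i(d)=\|\Delta z_i(d)\|u_i$ for all $i$. The Lagrangian counterpart of (10) is

$$\bar\omega(d)=\inf_{u\text{ compatible}}\ \sup_{\lambda\in\Lambda(u)}w(d)^\top H(\lambda)\,w(d).\tag{14}$$

**Proposition 2 (Multiplier form).** *Let $x$ be first order minimal and $d$ critical. Then $\omega(d)\le\bar\omega(d)$. Equality holds if $k=0$. It also holds if $\Delta z_i$ vanishes on all critical directions whenever $m_i\ge2$, and in that case $\mathcal K(\Delta z(d))$ is the union of the cones $\mathcal C(u)$ with $u$ compatible.*

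*Proof.* Let $\bar\zeta=\Delta z(d)$ and $w=w(d)$. Since $\Lambda(u)\ne\emptyset$, linear programming duality and (7) give

$$\sup_{\lambda\in\Lambda(u)}w^\top H(\lambda)w=\min\{\beta:\ \beta e_0-P(w)\in\mathcal C(u)\}.\tag{15}$$

If $u$ is compatible and $\xi=\sum\rho_ig_i(u_i)$ with $\rho\ge0$, then $\zeta_i=\bar\zeta_i+t\rho_iu_i$ satisfies $G(\zeta)=t\xi$ for $t>0$. Hence $\mathcal C(u)\subset\mathcal K(\bar\zeta)$ and $\omega\le\bar\omega$.

For $k=0$ we have $0\in\mathcal K(\bar\zeta)\subset[0,\infty)$, so both values equal $P(w)$.

In the remaining case let $G(\zeta^j)/t_j\to\xi$ as in (9). Along a subsequence each scalar block satisfies $u_i\zeta_i^j\ge0$ with a fixed sign $u_i$. Let $\mathcal C_0$ be the closed cone generated by the corresponding $g_i(u_i)$. Obtain $\eta^j$ from $\zeta^j/t_j$ by setting all scalar blocks to zero. Then
$$G(\zeta^j)/t_j-G(\eta^j)\in\mathcal C_0.$$
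If the $\eta^j$ were unbounded, normalization would give a limit $\eta\ne0$ with $-G(\eta)\in\mathcal C_0$. Then $G$ would have a zero with a nonzero block of dimension at least two, which the hypothesis and Lemma 2 exclude.

So a subsequence converges to some $\eta$, and $\xi\in G(\eta)+\mathcal C_0$. Complete $u$ by directions of the blocks of $\eta$. This branch is compatible, because the nonscalar blocks of $\bar\zeta$ vanish, and $\xi\in\mathcal C(u)$. □

The last case covers all Level-1 problems and all problems with $p=0$. For $\varphi_2$ we will find $\omega=-2$ and $\bar\omega=2$. The general test must therefore work with the limit cone itself.

### Deciding the conditions

The input consists of the first and second derivatives of $F$ and $f$ at $(x,0)$ and a threshold $\gamma_0$. All are rational, and $N$ is their total bit length in dense form. Constants in exponents are absolute. We use the following result.

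**Sampling theorem** [10, Theorem 1.2]. *Let $Q:\mathbb R^{n'}\to\mathbb R^\ell$ have integer polynomial components of degree at most two, and let $\Pi$ be an integer polynomial of degree at most $D$ in $\ell$ variables. Real univariate representations of points meeting every connected component of $\{X:\Pi(Q(X))=0\}$ can be computed in $(Dn')^{O(\ell)}$ arithmetic operations. Their degrees are $(Dn')^{O(\ell)}$, and all bit lengths are at most $(Dn')^{O(\ell)}$ times that of the input.*

Such a representation gives the coordinates as rational functions of a specified real root of an integer polynomial. The sign of another univariate integer polynomial at this root can be found in polynomial time [2, Chapter 10].

**Lemma 3 (Few quadratic functions).** *Let $\Phi(\alpha,y)$, $y\in\mathbb R^\ell$, be a first order formula over the reals with integer coefficients. Given a rational vector $\alpha$ and a rational map $Q$ into $\mathbb R^\ell$ of degree at most two, of total length $N$, one can decide whether $\Phi(\alpha,Q(X))$ holds for some $X$ in time $C_\Phi N^{O(\ell+1)}$. Here $C_\Phi$ is computable from $\Phi$.*

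*Proof.* Tarski's quantifier elimination [2] computes polynomials $\Pi_j(\alpha,y)$, depending only on $\Phi$, whose signs determine the truth of $\Phi$. Substitute the given $\alpha$. For each subset $J$ of their indices consider the solutions $(X,t)$ of
$$\sum_{j\in J}\Pi_j(\alpha,Q(X))^2+\Big(t\prod_{j\notin J}\Pi_j(\alpha,Q(X))-1\Big)^2=0.$$
Every $X$ occurs for some $J$, and all signs are constant on each connected component. Clear denominators, apply the sampling theorem to the map $(Q(X),t)$, and evaluate the signs at the sample points. □

It remains to describe (9) by a formula whose size does not depend on $n$, $s$ or the $m_i$. For an index set $I$ containing the support of $\bar\zeta$, define $\mathcal K_I(\bar\zeta)$ as in (9) with all $\zeta^j$ supported in $I$. Put $\pi_i(\zeta_i)=(\|\zeta_i\|,A_i\zeta_i)\in\mathbb R^{k+2}$. Let $\delta_i=1$ if $\ker A_i\ne\{0\}$ and $\delta_i=0$ otherwise. Splitting $\zeta_i$ along $\operatorname{range}A_i^\top\oplus\ker A_i$ shows that the image of $\pi_i$ is
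$$\Omega_i=\{(\rho,A_iA_i^\top y):\ \rho\ge0,\ \rho^2=y^\top A_iA_i^\top y+\delta_i\eta^2,\ y\in\mathbb R^{k+1},\ \eta\in\mathbb R\}.$$

**Lemma 4 (Compression of the limit cone).** *Let $S$ be the support of $\bar\zeta$.*

1. *$\mathcal K(\bar\zeta)$ is the union of the $\mathcal K_I(\bar\zeta)$ with $I\supset S$ and $|I\setminus S|\le k+1$.*
2. *For any $I\supset S$, we have $\xi\in\mathcal K_I(\bar\zeta)$ if and only if for every $\epsilon>0$ there are $t\in(0,\epsilon)$ and $(\rho_i,v_i)\in\Omega_i$, $i\in I$, with*

$$\|(\rho_i,v_i)-\pi_i(\bar\zeta_i)\|<\epsilon\quad(i\in I),\qquad\Big\|\sum_{i\in I}(\rho_ic_i-v_i)-t\xi\Big\|<\epsilon t.\tag{16}$$

*Proof.* Take a sequence as in (9). For each $j$ write the blocks of $\zeta^j$ outside $S$ as $\rho_iu_i$ with $\rho_i\ge0$ and $\|u_i\|=1$. Replace $\rho$ by a basic optimal solution of
$$\min\sum_{i\notin S}\rho_i'\quad\text{s.t.}\quad\sum_{i\notin S}\rho_i'g_i(u_i)=\sum_{i\notin S}\rho_ig_i(u_i),\quad\rho'\ge0.$$
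This preserves $G(\zeta^j)$ and leaves at most $k+1$ nonzero blocks outside $S$. It also preserves convergence to $\bar\zeta$, because $\sum\rho_i'\le\sum\rho_i\to0$. A subsequence with constant support proves the first assertion.

In the second assertion, necessity follows from continuity of $\pi_i$. For sufficiency write $\bar\zeta_i=A_i^+A_i\bar\zeta_i+\bar\eta e$ with $\bar\eta\ge0$ and a unit vector $e\in\ker A_i$. If the kernel is trivial, take $e=0$. The map
$$(\rho,v)\mapsto A_i^+v+\big(\rho^2-\|A_i^+v\|^2\big)^{1/2}e$$
is a continuous right inverse of $\pi_i$ on $\Omega_i$ and sends $\pi_i(\bar\zeta_i)$ to $\bar\zeta_i$. It turns solutions of (16) with $\epsilon\to0$ into a sequence as in (9). □

We also need a remark on zeros of $G$. On a fixed branch they form the cone $\{\rho\ge0:\sum\rho_ig_i(u_i)=0\}$, whose extreme rays have at most $k+2$ nonzero entries. Hence

$(*)$ *every zero of $G$ is a sum of zeros on the same branch, each with at most $k+2$ nonzero blocks.*

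**Proposition 3 (Test for nested norms).** *First order minimality and the inequalities $\gamma\ge\gamma_0$ and $\gamma>\gamma_0$ can be decided in time $\chi(k,p)N^{O((k+1)(p+1))}$ for a computable function $\chi$. The value of $p$ need not be supplied.*

*Proof.* Gaussian elimination tests tangential stationarity and yields $k$, $A$, the $c_i$ and $P$, all of polynomial length. In every use of Lemma 3, the vector $\alpha$ consists of $\gamma_0$ and the data $c_i,A_iA_i^\top,\delta_i$ of the selected blocks. The formula then depends only on $k$ and on the sizes of the index sets.

*First order minimality.* For each $I$ with $|I|\le k+1$, test whether $\sum_{i\in I}(\rho_ic_i-v_i)=-e_0$ is solvable with $(\rho_i,v_i)\in\Omega_i$. This is Lemma 3 with $\ell=0$, and it suffices by Lemma 2. If first order minimality fails, stop with $\gamma=-\infty$.

*The degeneracy.* In the same way one tests whether a given set is the support of a zero of $G$, using the right-hand side $0$ and requiring $\rho_i>0$. The partial sums in $(*)$ show that the occurring support sizes lead from $0$ to $p$ in steps of at most $k+2$. So examine the sizes $1,2,\dots$ until $k+2$ consecutive ones fail. This finds $p$ with at most $(s+1)^{p+k+2}$ tests.

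*Curvature.* Enumerate the pairs $S\subset I$ with $|S|\le p$ and $|I\setminus S|\le k+1$. There are at most $(s+1)^{p+k+1}$. Take the unknowns $X=(d,(r_i)_{i\in S})$, and put $r_i=0$ for $i\notin S$ and $\bar\zeta=Zd+Lr$. Let $Q(X)$ list
$$\|d\|^2,\quad P(d,r),\quad\sum_{i\notin S}\|\bar\zeta_i\|^2,\quad\big(r_i,\ \|\bar\zeta_i\|^2,\ A_i\bar\zeta_i\big)_{i\in S}.$$
These are $\ell\le(k+3)(p+1)$ functions of degree at most two. Let $\Phi$ state that
$$\|d\|^2=1,\qquad\sum_{i\notin S}\|\bar\zeta_i\|^2=0,\qquad r_i\ge0,\quad r_i^2=\|\bar\zeta_i\|^2\quad(i\in S),$$
and that $\beta e_0-P(d,r)\in\mathcal K_I(\bar\zeta)$ for some $\beta\le\gamma_0$.

The displayed conditions force $r=|\bar\zeta|$, so $\bar\zeta=\Delta z(d)$. They also give $\pi_i(\bar\zeta_i)=(r_i,A_i\bar\zeta_i)$ on $S$ and $\pi_i(\bar\zeta_i)=0$ elsewhere. By (16), $\Phi$ is therefore a formula in $\alpha$ and $Q(X)$ alone.

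By Proposition 1 and Lemma 4, $\gamma\le\gamma_0$ holds exactly when $\Phi$ is satisfiable for some pair $S\subset I$. With $\beta<\gamma_0$ the same construction characterizes $\gamma<\gamma_0$. Lemma 3 gives the time bound. □

### A faster test for absolute values

At Level 1 the degeneracy can be removed from the exponent of $N$.

**Proposition 4 (Test for absolute values).** *If all $m_i=1$, the questions of Proposition 3 can be decided in time $3^pN^{O(k+1)}$.*

*Proof.* There are only $2s$ vectors $g_i(\pm1)$. By Lemma 2, first order minimality takes at most $(2s+1)^{k+1}$ linear programs. Assume that it holds, and let $\mathcal T\subset\{-1,0,1\}^s$ be the set of sign vectors of zeros of $G$.

We first show that $|\mathcal T|\le3^p(2s+1)^{k+1}$. Let $\tau\in\mathcal T$ have a support $S$ that is maximal under inclusion, and let $E$ be the span of the $g_i(\tau_i)$, $i\in S$. These vectors have a linear dependence with all coefficients positive, so every element of $E$ is a positive combination of them. If $g_j(1)$ or $g_j(-1)$ belonged to $E$ for some $j\notin S$, there would be a zero with support $S\cup\{j\}$. Hence
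$$S=\{j:\ g_j(1)\in E\text{ or }g_j(-1)\in E\}.$$
Thus $E$ determines $S$. Since $E$ is spanned by at most $k+1$ of the $2s$ vectors, there are at most $(2s+1)^{k+1}$ maximal supports. Each contains the supports of at most $3^p$ sign vectors.

To list $\mathcal T$, find its members with at most $k+2$ nonzero entries by linear programming. Then repeatedly merge a known member with one of these whenever the two have no opposite signs. This produces only members, since $G$ is additive on each closed orthant. It produces all of them by $(*)$. The cost is $|\mathcal T|N^{O(k+1)}$.

Take $\tau\in\mathcal T$ and $\sigma\in\{-1,0,1\}^s$, where $\sigma$ has at most $k+1$ nonzero entries and all $\sigma_i\tau_i\ge0$. Let $\mathcal X(\tau,\sigma)$ be the set of $(d,r,y)$ with
$$r_i=0\ \text{ if }\tau_i=0,\qquad\operatorname{diag}(\tau)r=Zd+Lr,\qquad a^\top d+b^\top r=0,$$
$$\|d\|^2=1,\qquad P(d,r)+\sum_{\sigma_i\ne0}y_i^2g_i(\sigma_i)=(\gamma_0-y_0^2)e_0.$$
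For $r\ge0$ the first line says that $d$ is critical and $\Delta z(d)=\operatorname{diag}(\tau)r$. By Propositions 1 and 2 and Carathéodory's theorem, $\gamma\le\gamma_0$ holds exactly when some $\mathcal X(\tau,\sigma)$ has a point with $r\ge0$. For $\gamma<\gamma_0$, add a variable $y'$ and the equation $y_0y'=1$.

Summing squares turns the first line into one quadratic equation, leaving at most $k+4$ equations. Sample every $\mathcal X(\tau,\sigma)$ in time $N^{O(k+1)}$, and check whether a sample point has $r\ge0$.

To see that this suffices, suppose some pair admits a point with $r\ge0$, and choose such a pair with $\tau$ of smallest support. Every such point then has $r_i>0$ on that support. Otherwise the sign vector of $\operatorname{diag}(\tau)r$ would be a smaller choice in $\mathcal T$, with the same $\sigma$. So the points with $r\ge0$ form a nonempty open and closed subset of $\mathcal X(\tau,\sigma)$. This subset contains a connected component, and hence a sample point. □

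## 4 Localization and main result

Now let $x$ be arbitrary, and let $\mathcal I$ index the inactive blocks, those with $z_i(x)\ne0$. For $i\in\mathcal I$ the function $\|F_i\|$ is $C^2$ near $(x,|z(x)|)$. As in [8], substitute $r_i=\|F_i\|$ successively for these indices. This gives a localized form (3) of the same objective near $x$, with $C^2$ data. All notions of Sections 2 and 3 now refer to this form.

Its derivatives are obtained as follows. Given multipliers $\lambda_i$ for the active blocks, define for $i\in\mathcal I$, in decreasing order,

$$\mu_i=\partial_{r_i}(f+\lambda^\top F),\qquad\lambda_i=\mu_iz_i/\|z_i\|.\tag{17}$$

This is well defined because $\mu_i$ involves only $\lambda_j$ with $j>i$. The function
$$\mathcal L=f+\sum_{i\notin\mathcal I}\lambda_i^\top F_i+\sum_{i\in\mathcal I}\mu_i(\|F_i\|-r_i)$$
becomes the localized Lagrangian after the substitution. By (17) it is stationary with respect to the eliminated variables at the base point. Hence the localized vectors $a+Z^\top\lambda$ and $\mu(\lambda)$ are the partial gradients of $f+\lambda^\top F$ with respect to $x$ and the active $r_i$. For the same reason

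$$H(\lambda)=J^\top\nabla^2\mathcal L\,J,\tag{18}$$

where $J$ is the Jacobian of the map from the retained variables to $(x,r)$. The second derivatives of the inactive $F_i$ are needed here, although formula (30) in the preprint of [8] omits them.

**Proposition 5 (KKT + SSC without kink qualification).** *Let $\varphi$ have the form (3) with $C^2$ functions $F$ and $f$. At every local minimizer $x$ the localization satisfies*

**Tangential stationarity:**
$$\Lambda\neq\emptyset.\tag{19}$$

**Normal growth:**
$$\Lambda(u)\ne\emptyset\quad\text{for every branch }u.\tag{20}$$

**Nonnegative curvature:**
$$\omega(d)\ge0\quad\text{for every critical }d\ne0.\tag{21}$$

*At any point $x$ the following hold.*

1. *Quadratic growth is equivalent to (19), (20) and the strict form of (21).*
2. *Given (19) and (20), $\omega$ equals the Lagrangian expression (14) if $k=0$, or $p=0$, or all active blocks are scalar.*
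3. *If the localized derivative data are rational of length $N$, both the necessary and the sufficient conditions can be decided in time $\chi(k,p)N^{O((k+1)(p+1))}$, with $\chi$ computable. If all active blocks are scalar, time $3^pN^{O(k+1)}$ suffices.*

*Proof.* Localization does not change $\varphi$ near $x$. By Section 2, (19) and (20) together are equivalent to first order minimality, and $\gamma=-\infty$ if they fail. If they hold, Proposition 1 shows that (21) is equivalent to $\gamma\ge0$ and its strict form to $\gamma>0$. This proves necessity and the first assertion. The second is Proposition 2. The third follows from Propositions 3 and 4 with $\gamma_0=0$. □

For $k=p=0$ the conditions (19) and (20) give a unique multiplier satisfying (8) strictly. The critical directions form $\ker Z$, and $\omega$ is the quadratic form of the projected Hessian. With scalar blocks this recovers the sufficient part of [8, Proposition 4]. Its necessary part follows for $k=0$ by restricting (21) to $\ker Z$.

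For $p>0$ the critical directions need not form a subspace. Semidefiniteness on their span is then not necessary, contrary to Propositions 1 and 5 in the preprint of [8]. The local minimizer $0$ of $|x_1|+|x_2|-x_1-x_2+x_1x_2$ is a counterexample.

### Generic families

At Level 1, LIKQ is generic for a single problem [3]. In a family it may fail at exceptional parameter values, but typically only by a bounded amount.

**Proposition 6 (Generic bounds).** *Let $F$ and $f$ be $C^\infty$ functions of $(x,r,\vartheta)\in\mathbb R^{n+s+q}$, with $F$ triangular as in (3). For almost all $(\epsilon_F,\epsilon_x,\epsilon_r)\in\mathbb R^{m+n+s}$, the data $F+\epsilon_F$ and $f+\epsilon_x^\top x+\epsilon_r^\top r$ satisfy $k\le q$ and $p\le q$ for every $\vartheta$ at every first order minimal point.*

*Proof.* Fix disjoint sets $\mathcal I,T\subset\{1,\dots,s\}$. Consider the manifold with the variables

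- $x$ and $\vartheta$, and $r_i>0$ for $i\in\mathcal I$,
- $\mu_i\in\mathbb R$ and unit vectors $u_i$ for $i\in\mathcal I\cup T$,
- $\lambda_i\in\mathbb R^{m_i}$ for $i\notin\mathcal I\cup T$.

Its dimension is $n+q+|\mathcal I|+m$. Put $\lambda_i=\mu_iu_i$ on $\mathcal I\cup T$. Put $z_i=r_iu_i$ on $\mathcal I$, and $z_i=0$, $r_i=0$ elsewhere. The smooth map
$$\Big(z-F,\ -\nabla_x(f+\lambda^\top F),\ \big(\mu_i-\partial_{r_i}(f+\lambda^\top F)\big)_{i\in\mathcal I\cup T}\Big)$$
has $m+n+|\mathcal I|+|T|$ components. By Sard's theorem, for almost every perturbation the corresponding subvectors are regular values of all these finitely many maps. Each fiber is then empty or a manifold of dimension $q-|T|\ge0$.

At a first order minimal point let $\mathcal I$ be the inactive set. For $T=\emptyset$, formula (17) embeds the $k$-dimensional affine space $\Lambda$ in the fiber, so $k\le q$. If $T$ is the support of $\Delta z(d)$ for a critical $d$, the third part of Lemma 2 and (17) give a point of the fiber. Hence $|T|\le q$. □

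### Lower bounds

Unless the exponential time hypothesis (ETH) fails, the existence of a clique of size $\kappa$ in a graph with vertex set $V$ cannot be decided in time $\chi(\kappa)|V|^{o(\kappa)}$ for any computable $\chi$ [6].

**Proposition 7 (Necessity of the exponents).** *Under ETH and for any computable $\chi$, quadratic growth cannot be decided in time $\chi(k)N^{o(k)}$, even for scalar blocks and $p=0$. For general blocks it cannot be decided in time $\chi(p)N^{o(p)}$, even for $k=0$.*

*Proof.* Let $V=\{1,\dots,|V|\}$, and let $y$ collect the variables $t$, $\alpha_i$ and $y_{iv}$ for $1\le i\le\kappa$ and $v\in V$. For each $i$ impose
$$\sum_vy_{iv}^2=t^2,\quad\sum_vv\,y_{iv}^2=t\alpha_i,\quad\sum_vv^2y_{iv}^2=\alpha_i^2,\quad t\sum_vy_{iv}=t^2.$$
Also impose $\sum y_{iv}y_{jv'}=0$, summed over $i<j$ and all equal or nonadjacent $v,v'$. These are $4\kappa+1$ equations $y^\top B_ly=0$ with symmetric rational $B_l$.

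A solution with $t=0$ vanishes entirely. For $t=1$ the first three equations give $\sum_v(v-\alpha_i)^2y_{iv}^2=0$. So for each $i$ exactly one $y_{iv}$ is nonzero, and it equals one by the fourth equation. The last equation says that the selected vertices form a clique of size $\kappa$. Conversely, every such clique yields a solution with $t=1$.

Now consider at the origin the objectives $\sum_l|y^\top B_ly|$ and
$$\sum_l\Big(\|z_l-B_ly-y\|^2+\|z_l'-B_ly+y\|^2+(\|z_l\|-\|z_l'\|)^2\Big),$$
where $z_l,z_l'$ are independent variables and also the switching blocks. The first has $k=4\kappa+1$ and $p=0$. The second has $k=0$ and $p=8\kappa+2$.

Both are continuous, nonnegative and positively homogeneous of degree two. Since $\|B_ly+y\|^2-\|B_ly-y\|^2=4y^\top B_ly$, each vanishes away from the origin exactly when the clique exists. So each grows quadratically exactly when there is no such clique. □

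In particular, under ETH the bound of Proposition 4 does not extend to Euclidean norms.

### Application to the two test functions

For $\varphi_1$ at $(1,\dots,1)$ both blocks are active, with $L=0$, $a=0$ and $b=(1,-\varepsilon)$. No multiplier satisfies (8), because $\mu_2<0$. The defect is one. Take $\lambda^0=0$ and $Y=(y,-1)$ with $y=(4^{n-2},\dots,4,1)$. Then
$$G(\zeta)=\big(\|\zeta_1\|-\varepsilon|\zeta_2|,\ \zeta_2-y^\top\zeta_1\big).$$
Let $\varepsilon<3/(R-1)$, so that $\varepsilon\|y\|<1$. By Lemma 2 the point is first order minimal with $p=0$. The critical directions are the multiples of $d=(1,4,\dots,4^{n-1})$, and $P(w(\pm d))=(\frac12,-R(R-1)/3)$. By Proposition 2, $\mathcal K(0)$ is the range of $G$. Hence
$$\omega(\pm d)=\min_{\zeta_1}\Big(\tfrac12+\|\zeta_1\|-\varepsilon\big|y^\top\zeta_1+\tfrac13R(R-1)\big|\Big)=\tfrac12-\tfrac13\varepsilon R(R-1).$$
The point is thus a strict local minimizer for $\varepsilon<3/(2R(R-1))$. Since $\varphi_1$ is nonincreasing in $\varepsilon$ and vanishes at the point, it is not a local minimizer for any $\varepsilon$ above this threshold.

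For $\varphi_2$ at the origin take
$$z_1=x,\quad z_2=(x_1,r_1-x_1),\quad z_3=r_1-x_1-x_1^2,\quad f=r_2+r_3-r_1.$$
Here $k=3$ and $p=2$, and the only critical unit vector is $d=(1,0)$. With $\lambda^0=0$, a suitable $Y$ and $r=|\zeta|$ we get $P(w(d))=(0,0,0,-2)$ and
$$G(\zeta)=(r_2+r_3-r_1,\ \zeta_{11}-\zeta_{21},\ r_1-\zeta_{11}-\zeta_{22},\ r_1-\zeta_{11}-\zeta_3).$$
On a compatible branch the generators are $\pm(1,-1,0,0)$ and $(1,0,0,-u_3)$. So (15) gives $\bar\omega(d)=2$.

On the other hand, $\zeta_1=(1,\sqrt{2t+t^2})$, $\zeta_2=(1,t)$ and $\zeta_3=0$ give $G(\zeta)/t\to(-1,0,0,1)$. Thus $\omega(d)\le-2$. Since $\varphi_2\ge-x_1^2$, we conclude that $\gamma=\omega(d)=-2$. The limit cone detects the descent that the branch multipliers miss.

## 5 Summary and outlook

We have extended the optimality conditions of [8] to nested Euclidean norms, without LIKQ and without strict normal growth. The conditions determine the growth modulus exactly. For rational data they can be decided in polynomial time whenever the defect and the degeneracy are bounded. Local minimality remains undetermined only for $\gamma=0$, where second derivatives are already insufficient for smooth functions.

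The algorithms rely on exact real algebraic computation, and we make no claim about their practical speed. The lower bounds treat $k$ and $p$ separately, so we have not settled whether the product in the exponent can be replaced by a sum. Constraints and eigenvalue elementals are natural further extensions.
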